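\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\LD}{\mathcal{LD}}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathcal K}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dm}{\,\|\,}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{A sharp size threshold for Gaussian mixture approximations to Diaconis--Ylvisaker posteriors in saturated log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Diaconis--Ylvisaker prior, the posterior for a saturated log-linear model has an explicit best Gaussian approximation. Its Kullback--Leibler error is of order $d^2/B$ in a balanced table with $d+1$ cells and total posterior count $B$. We determine how many components a Gaussian mixture, with unrestricted weights, means and covariances, needs in order to do better. Suppose that $d\to\infty$, that the posterior cell counts $\beta_j$ are bounded away from zero and have comparable harmonic and arithmetic means, and that $B=o(d^3/\log^2d)$. We show that dividing the error by $e^T$, where $T\to\infty$ and $T\le\log d+O(1)$, takes $\exp[\{1+o(1)\}\sum_jJ(T/\beta_j)]$ components, for an explicit function $J$. When $B=o(d^2)$ this gives a sharp threshold. Below it, every mixture is at total variation distance tending to one from the posterior; above it, some mixture has vanishing Kullback--Leibler error. For equal counts with $d\log d\ll B\ll d^2$, the logarithm of the threshold is asymptotic to $\{d^3\log(d^2/B)/(18B)\}^{1/2}$. If the smallest count is comparable to the average, the single Gaussian is asymptotically optimal among all mixtures with $\exp\{o(d^{3/2}B^{-1/2})\}$ components.
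\end{abstract}

\noindent\emph{Keywords:} conjugate prior; contingency table; Gaussian mixture; Kullback--Leibler divergence; log-gamma distribution; soft covering; strong converse.

\section{Introduction}

The conjugate prior of \citet{diaconis1979} regularizes a saturated log-linear model by adding a prior count to each cell of the table. Credible regions for the log-linear parameters are then conveniently based on a Gaussian approximation to the posterior. \citet{johndrow2015} studied the Gaussian that is closest to the posterior in Kullback--Leibler divergence, whose counterpart on the simplex goes back to \citet{aitchison1980}. For a table with $d+1$ cells, posterior counts $\beta_j>1/2$ and total $B$, they bounded its error by $\sum_j(2\beta_j)^{-1}+(6B)^{-1}$. This is small only when $B$ is much larger than $d^2$. Many tables are far from that regime: their own application has $256$ cells and $665$ observations.

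The accuracy of a single Gaussian has since been analyzed in detail. \citet{fischer2022} treat posteriors in exponential families, and \citet{katsevichrigollet2023} treat Gaussian variational inference. \citet{katsevich2023} proves that a sample size much larger than $d^2$ is in general necessary for the Laplace approximation, with the Dirichlet posterior as one example.

A standard remedy is to use several Gaussians. A mixture keeps the closed forms for linear contrasts and changes of parametrization that make the single Gaussian useful. Mixtures are fitted to posteriors in variational boosting \citep{miller2017}, and they replace log-gamma distributions, one count at a time, in auxiliary mixture sampling \citep{fruhwirth2009}. Under mild conditions, enough components make the Kullback--Leibler error arbitrarily small; see \citet{nguyen2026}. The question is how many are enough.

Existing bounds do not answer this question for large tables. For targets that are themselves mixtures, \citet{li1999} and \citet{huix2024} obtain errors of order $1/K$ and $(\log K)/K$ with $K$ components, with constants that can grow exponentially in the dimension. \citet{ma2024} find the order of the necessary number of components for univariate location mixtures with a fixed variance. The closest lower bound known to us that allows arbitrary components is the observation of \citet{jaakkola1998} that mixing $K$ distributions lowers the reverse Kullback--Leibler divergence by at most $\log K$. In a balanced table that argument can exclude only $\exp\{O(d^2/B)\}$ components.

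In this article we find the required value of $\log K$, including its leading constant. We assume that the counts are bounded away from zero and have comparable harmonic and arithmetic means, that $B=o(d^3/\log^2d)$, and that the error is to be divided by a factor that diverges and is $O(d)$. One formula covers sparse tables, dense tables and the transition between them. The relevant scale is $d^{3/2}B^{-1/2}$, the geometric mean of the dimension and the error of the single Gaussian, and in dense tables it far exceeds $d^2/B$. For instance, one component gives vanishing error when $B/d^2\to\infty$, whereas for $B$ of order $d^2$ vanishing error is possible if and only if $d^{-1/2}\log K\to\infty$. If the smallest count is comparable to the average, we also identify the mixture sizes for which the approximation of \citet{johndrow2015} remains asymptotically optimal.

\section{Background}

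We recall the posterior and define the approximation problem. We then reduce it to a problem with independent cells. Proofs are collected in the Appendix.

\subsection{The posterior for the saturated model}

Consider multinomial counts $N_0,\ldots,N_d$ with total $N$ and cell probabilities $\pi_0,\ldots,\pi_d$, and let $\theta_j=\log(\pi_j/\pi_0)$ for $j=1,\ldots,d$. A Diaconis--Ylvisaker prior for $\theta$ is the image of a Dirichlet prior for $\pi$. Let $\beta_j$ be the sum of $N_j$ and the prior count of cell $j$. The posterior, denoted $\LD(\beta)$, is the law of
\[
\theta_j=\log G_{\beta_j}-\log G_{\beta_0}\qquad(j=1,\ldots,d),
\]
where $G_b$ denotes a gamma variable with shape $b$ and unit scale, and the variables for different cells are independent. We write
\[
n=d+1,\qquad B=\sum_{j=0}^d\beta_j,\qquad m=B/n,\qquad A=\sum_{j=0}^d\beta_j^{-1/2},\qquad V=\sum_{j=0}^d\beta_j^{-1}.
\]
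Asymptotic statements concern sequences of tables with $d\to\infty$ such that, for a fixed $a>0$,
\begin{equation}\label{eq:cond}
\min_j\beta_j\ge a,\qquad V\le n/(am).
\end{equation}
Section~\ref{sec:ex} shows that this condition is typical under sampling from cell probabilities of order $1/d$. By Jensen's inequality, $nm^{-1/2}\le A\le(nV)^{1/2}$. Hence \eqref{eq:cond} implies $V\asymp n/m\asymp d^2/B$ and $A\asymp nm^{-1/2}\asymp d^{3/2}B^{-1/2}$.

\subsection{Gaussian mixtures}

A \emph{$K$-mixture} is a convex combination of at most $K$ nonsingular Gaussian distributions. Writing $D(P\dm Q)=E_P\log(dP/dQ)$, let
\[
\Delta_K=\inf\big[D\{\LD(\beta)\dm M\}:M\text{ is a $K$-mixture on }\RR^d\big].
\]
Every parameter of $M$ may depend on the data. Thus $\Delta_1$ is the error studied by \citet{johndrow2015}. Invertible linear maps preserve $\Delta_K$, so its value is the same in the corner parametrization and in every other identified log-linear parametrization. We also use the overlap $\ov(P,Q)=\int\min(dP,dQ)$, which is one minus the total variation distance.

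\subsection{Reduction to independent cells}

Let $\psi$ be the digamma function, $\phi$ the standard normal density, and $p_b$ the density of the standardized variable $\{\log G_b-\psi(b)\}/\psi'(b)^{1/2}$. The entropy of $\log G_b$ is $\log\Gamma(b)-b\psi(b)+b$, so Stirling's series gives
\[
\delta(b):=D(p_b\dm\phi)=\tfrac12\log\{2\pi e\,\psi'(b)\}-\log\Gamma(b)+b\psi(b)-b=\frac1{12b}+O(b^{-2}).
\]
Since $\delta$ is positive and continuous, $\delta(b)\asymp1/b$ for $b\ge a$. Let $P$ be the distribution on $\RR^n$ with density $\prod_jp_{\beta_j}(x_j)$. Let $\bar\Delta_K$ be the infimum of $D(P\dm M)$ over $K$-mixtures on $\RR^n$, so that $\bar\Delta_1=\sum_j\delta(\beta_j)$.

\begin{proposition}\label{prop:lift}
There is a number $\iota$ with $0\le\iota\le\delta(B)+1/(2m)$ such that every $K$-mixture $M$ on $\RR^d$ has an associated $K$-mixture $\bar M$ on $\RR^n$ satisfying
\[
D(P\dm\bar M)=D\{\LD(\beta)\dm M\}+\iota,\qquad
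\ov\{\LD(\beta),M\}\le\iota/y+2e^y\ov(P,\bar M)\quad(y>0).
\]
Moreover, $\bar\Delta_K-\iota\le\Delta_K\le\bar\Delta_K$.
\end{proposition}

Under \eqref{eq:cond} it follows that $\iota=O(1/m)$ and $\Delta_1\sim\sum_j\delta(\beta_j)\asymp d^2/B$.

\section{Main results}

Put $H(u)=e^u-1-u$. For $t>0$, let $u(t)$ be the positive solution of $H(u)=t$, and define
\begin{equation}\label{eq:J}
J(t)=\frac12\log\frac{2t}{u(t)^2},\qquad R(T)=\sum_{j=0}^dJ(T/\beta_j).
\end{equation}
The function $J$ is positive and increasing. It satisfies $J(t)\sim(t/18)^{1/2}$ as $t\to0$ and $J(t)\sim\frac12\log t$ as $t\to\infty$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond} and $B=o(d^3/\log^2d)$. Let $T\to\infty$ with $T\le\log d+O(1)$, and let $K(T)$ be the least $K$ for which $\Delta_K\le e^{-T}\Delta_1$. Then
\[
\log K(T)=\{1+o(1)\}\sum_{j=0}^dJ(T/\beta_j).
\]
In particular, $\Delta_K/\Delta_1\to0$ if and only if $B^{1/2}d^{-3/2}\log K\to\infty$.
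\end{theorem}

When $B=o(d^2)$ the error of the single Gaussian diverges. Taking $e^T$ of the order of that error locates the mixture size at which approximation becomes possible.

\begin{corollary}\label{cor:threshold}
Assume \eqref{eq:cond} and $B=o(d^2)$. Put $R^*=R\{\log(d^2/B)\}$ and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\log K\ge(1+\eta)R^*$, then $\Delta_K\to0$.
\item[(ii)] If $\log K\le(1-\eta)R^*$, then the total variation distance between $\LD(\beta)$ and $M$ tends to one, uniformly over $K$-mixtures $M$.
\end{enumerate}
Furthermore,
\begin{equation}\label{eq:regimes}
R^*\sim\Big\{\frac{\log(d^2/B)}{18}\Big\}^{1/2}\sum_{j=0}^d\beta_j^{-1/2}\quad\text{if }\frac{B}{d\log d}\to\infty,
\qquad R^*\sim\frac d2\log\log d\quad\text{if }B=O(d).
\end{equation}
\end{corollary}

In case (ii) the Kullback--Leibler divergence tends to infinity in both directions, so the obstruction also applies to variational fits. The next theorem says when a mixture begins to have any effect.

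\begin{theorem}\label{thm:plateau}
Assume $\min_j\beta_j\ge a\max(1,m)$. If $\log K=o(d^{3/2}B^{-1/2})$, then $\Delta_K/\Delta_1\to1$. When $B=o(d^3/\log^2d)$, the converse also holds.
\end{theorem}

Under both assumptions of this theorem, no mixture of size polynomial in $d$ removes a fixed fraction of the error of the best Gaussian. This includes sample sizes far above $d^2$, at which the posterior is already nearly Gaussian.

The function $J$ comes from the short right tail of the log-gamma distribution. The standard normal quantile $\ell=(2T)^{1/2}$ corresponds under $p_b$ to the smaller quantile $L\approx b^{1/2}u(T/b)$. A centered Gaussian that respects this tail has standard deviation at most $L/\ell$, and so gives up entropy $\log(\ell/L)\approx J(T/b)$. The choice among components must restore the entropy lost in all cells. We make this argument rigorous with a univariate test function, and extend it to arbitrary covariance matrices by factoring each component into Gaussian conditionals. The resulting inequality is in the spirit of the strong converse of \citet{arimoto1973}.

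For the upper bound, we build an infinite mixture for each cell and draw $K$ components at random from the product of these mixtures. This last step is the soft covering method of \citet{wyner1975} and \citet{han1993}. The main work is to find a univariate mixture that loses no more entropy than the tail requires, even when that loss tends to zero. We start from a Gaussian of standard deviation about $L/\ell$ and restore its variance near the origin by small changes of mean and precision, spread over many scales. These changes alter the density by a bounded factor and so preserve the short tail. What remains is filled in by a deconvolution of the log-gamma density. The two arguments give the following finite-sample bounds, which need no balance between cells.

\begin{proposition}\label{prop:finite}
Let $a>0$ and $0<\eta<1/10$. There are $c,T_0>0$, depending only on $a$ and $\eta$, such that the following hold whenever $\min_j\beta_j\ge a$ and $T\ge T_0$.
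\begin{enumerate}
\item[(i)] If $\log K\le(1-5\eta)R(T)$, then every $K$-mixture $M$ on $\RR^n$ satisfies
\[
D(P\dm M)\ge c\,\xi,\qquad\ov(P,M)\le\frac1{c\,\xi},\qquad\text{where }\xi=\frac{R(T)^2e^{-T}}n.
\]
\item[(ii)] If $\log(K-1)\ge(1+2\eta)R(T)$, then $\bar\Delta_K\le e^{-T}V+c^{-1}n(\log T)e^{-cR(T)}$.
\end{enumerate}
\end{proposition}

\section{Examples}\label{sec:ex}

Give each cell a fixed prior count $a_0>0$. If $N=O(d)$, then \eqref{eq:cond} holds for every table, however many cells are empty. For general $N$, suppose that the data are sampled from probabilities with $d\min_j\pi_j$ bounded away from zero. Binomial inverse moments then give $E(\beta_j^{-1})=O(m^{-1})$ and $E(\beta_j^{-2})=O(m^{-2})$. The variables $\beta_j^{-1}$ are negatively correlated \citep{joagdev1983}. By Chebyshev's inequality, \eqref{eq:cond} holds for a fixed $a$ with probability tending to one.

Table~\ref{tab:regimes} evaluates the threshold for equal counts. Replacing every log-gamma factor by a mixture with two or more components produces at least $2^{d+1}$ components in all. When $B\gg d\log d$, only $e^{o(d)}$ are needed. When $B=O(d)$, no fixed number of components per cell is enough.

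\begin{table}[h]
\centering
\caption{The threshold of Corollary~\ref{cor:threshold} when $\beta_0=\cdots=\beta_d$.}\label{tab:regimes}
\medskip
\begin{tabular}{ll}
\hline
Total count & Asymptotic value of $R^*$\\
\hline
$B\asymp d$ & $(d/2)\log\log d$\\
$B\sim\gamma d\log d$, $\gamma>0$ & $d\,J(1/\gamma)$\\
$B\sim d^\gamma$, $1<\gamma<2$ & $d^{(3-\gamma)/2}\{(2-\gamma)(\log d)/18\}^{1/2}$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

For tables whose smallest count is comparable to the average, the closed-form approximation of \citet{johndrow2015} is asymptotically optimal in a class much larger than the one for which it was derived. The cost of improving it is governed by the sum of the $\beta_j^{-1/2}$, which are of the order of the cell skewnesses, whereas its error is governed by the sum of their squares.

The results concern the joint posterior of the saturated model, and do not limit the accuracy of low-dimensional marginals. The construction establishes the exponent and is not proposed as an algorithm; we have not quantified how quickly the leading constants are approached. The restriction $T\le\log d+O(1)$ is needed in our lower bound because of the term $\iota$ in Proposition~\ref{prop:lift}. We leave open the exponent for smaller errors, and the limit of $\Delta_K/\Delta_1$ when $\log K$ is a fixed multiple of $d^{3/2}B^{-1/2}$.

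\appendix

\section{Log-gamma details}

Below, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $a$ unless stated otherwise. We write $Z$ for a standard normal variable, $\bar\Phi$ for its survival function and $\phi_s$ for the $N(0,s^2)$ density. Throughout, $b\ge a$.

By Stirling's formula, $b^{1/2}\log(G_b/b)$ has density
\begin{equation}\label{eq:fb}
f_b(x)=c_b(2\pi)^{-1/2}\exp\{-bH(b^{-1/2}x)\},\qquad e^{-1/(12b)}<c_b<1.
\end{equation}
We use the standard bounds
\begin{equation}\label{eq:psi}
\log b-1/b<\psi(b)<\log b,\qquad 1/b<\psi'(b)<1/b+1/b^2.
\end{equation}
Since $H(u)\ge c\min(u^2,|u|)$, both $f_b(x)$ and $p_b(x)$ are at most $Ce^{-c|x|}$. Their moments of any fixed order, and $\int p_b\log^2(p_b/\phi)$, are therefore bounded uniformly in $b$.

For $u>0$ we have $(e^u-1)^2\ge2H(u)$, so $\{2H(u)\}^{1/2}$ has derivative at least one. A change of variable in \eqref{eq:fb} gives the known bound \citep[see][]{harremoes2016}
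\begin{equation}\label{eq:tail}
\pr\{\log(G_b/b)>u\}\le\bar\Phi[\{2bH(u)\}^{1/2}]\qquad(u>0).
\end{equation}

Next, $J(t)=\Lambda\{u(t)\}$, where
\[
\Lambda(u)=\frac12\log\frac{2H(u)}{u^2}=\frac12\log\int_0^12(1-w)e^{uw}\,dw.
\]
This function is convex, with $\Lambda(0)=0$, $\Lambda'(0)=1/6$ and $\Lambda'\le1/2$. Thus $u/6\le\Lambda(u)\le u/2$ for $u\ge0$, and multiplying $u$ by $1\pm\eta$ changes $\Lambda(u)$ by at most $3\eta\Lambda(u)$. The function $u(t)$ is concave, vanishes at zero and is at most $(2t)^{1/2}$. Hence, for $0<\eta<1$,
\begin{equation}\label{eq:Jreg}
J(t)\le t^{1/2},\qquad J\{(1+\eta)t\}\le(1+3\eta)J(t),\qquad J\{(1-\eta)t\}\ge(1-3\eta)J(t).
\end{equation}
Finally,
\begin{equation}\label{eq:Jlarge}
\inf_{b\ge a}b^{1/2}J(T/b)\to\infty\qquad(T\to\infty).
\end{equation}
Indeed, the expression is at least $cT^{1/2}$ for $b\ge T$, at least $T^{1/4}J(1)$ for $T^{1/2}\le b\le T$, and at least $a^{1/2}J(T^{1/2})$ for smaller $b$.

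\section{Proof of Proposition~\ref{prop:lift}}

Let $\sigma_j^2=\psi'(\beta_j)$ and $X_j=\{\log G_{\beta_j}-\psi(\beta_j)\}/\sigma_j$, so that $X\sim P$. Put $W=\sum_j\sigma_j^{-2}$ and $U=W^{-1/2}\sum_jX_j/\sigma_j$. The map $X\mapsto(\theta,U)$ is an affine bijection, and $E(U^2)=1$. The sum $S=\sum_jG_{\beta_j}$ has the law of $G_B$ and is independent of $\theta$, and $U$ equals $W^{1/2}\log S$ plus a function of $\theta$. If $k_\theta$ is the conditional density of $U$, it follows that
\[
\iota:=E\,D(k_\theta\dm\phi)=\delta(B)-\tfrac12\log\{W\psi'(B)\}.
\]
By \eqref{eq:psi} and convexity, $W\ge\sum_j\beta_j^2/(\beta_j+1)\ge Bm/(m+1)$. Hence $\iota\le\delta(B)+1/(2m)$.

Let $\bar M$ be the law that equals $M\otimes N(0,1)$ in the coordinates $(\theta,U)$. The chain rule gives the identity for the divergence, and so $\bar\Delta_K\le\Delta_K+\iota$. Projecting a mixture onto $\theta$ gives $\Delta_K\le\bar\Delta_K$.

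The Bretagnolle--Huber inequality states that $\ov(k_\theta,\phi)\ge\frac12\exp\{-D(k_\theta\dm\phi)\}$ \citep[Lemma~2.6]{tsybakov2009}. By Markov's inequality, $D(k_\theta\dm\phi)\le y$ outside a set of posterior probability at most $\iota/y$. The minimum of two products is at least the product of the minima, so
\[
\ov(P,\bar M)\ge\tfrac12e^{-y}\big[\ov\{\LD(\beta),M\}-\iota/y\big].
\]
This is the remaining assertion. \qed

\section{Proof of main results}

\subsection{Preliminaries for the lower bounds}

For the $N(\mu,\sigma^2)$ density $q$, write
\begin{equation}\label{eq:Dq}
D_q=D(q\dm\phi)=\tfrac12(\mu^2+\sigma^2-1)-\log\sigma\ge\tfrac12\{\mu^2+(\sigma-1)^2\}.
\end{equation}
For $0<\alpha<1$, call a positive function $\omega$ \emph{$\alpha$-admissible} if $\int q^{1-\alpha}\omega\le1$ for every univariate Gaussian density $q$.

\begin{lemma}\label{lem:tensor}
Let $\omega_0,\ldots,\omega_d$ be $\alpha$-admissible, let $X\sim P$, and suppose that
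\[
Y=\sum_j\{\log\omega_j(X_j)-\alpha\log p_{\beta_j}(X_j)\}-\alpha\log K
\]
has finite variance. Every $K$-mixture $M$ on $\RR^n$ satisfies $(1-\alpha)D(P\dm M)\ge EY$. If $EY>0$, then also $\ov(P,M)\le4\var(Y)/(EY)^2+e^{-EY/2}$.
\end{lemma}

\begin{proof}
A Gaussian density $Q$ on $\RR^n$ is the product of the conditional densities of $x_j$ given $x_0,\ldots,x_{j-1}$, each of which is Gaussian. Integrating over $x_d,\ldots,x_0$ in that order gives $\int Q^{1-\alpha}\prod_j\omega_j\le1$. For $M=\sum_kw_kQ_k$ we have $M^{1-\alpha}\le\sum_kw_k^{1-\alpha}Q_k^{1-\alpha}$ and $\sum_kw_k^{1-\alpha}\le K^\alpha$. Therefore $E\{(dM/dP)^{1-\alpha}e^Y\}\le1$, and Jensen's inequality proves the first claim. Moreover,
\[
\ov(P,M)=E\min(1,dM/dP)\le\pr(Y<EY/2)+e^{-EY/2},
\]
so Chebyshev's inequality proves the second.
\end{proof}

\begin{lemma}\label{lem:adm}
If $g>-1$ and $\int gq\le\alpha D_q$ for every Gaussian density $q$, then $\phi^\alpha(1+g)$ is $\alpha$-admissible.
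\end{lemma}

\begin{proof}
Write $q^{1-\alpha}\phi^\alpha=\zeta q'$, where $q'$ is a Gaussian density. Taking logarithms and integrating against $q'$ gives $-\log\zeta=(1-\alpha)D(q'\dm q)+\alpha D_{q'}\ge\alpha D_{q'}$. Hence
$\int q^{1-\alpha}\phi^\alpha(1+g)\le e^{-\alpha D_{q'}}(1+\alpha D_{q'})\le1$.
\end{proof}

\begin{lemma}\label{lem:test}
Fix $\eta>0$. For $1\le L\le\ell$, put $\gamma=1/\{\ell\phi(\ell)\}$ and
\[
g(x)=\tfrac12(x^2-1)+x/L+\log(\ell/L)-\gamma\{1(x>L)-\bar\Phi(\ell)\}.
\]
If $\ell$ exceeds a constant depending only on $\eta$, then $\int gq\le(1+\eta)D_q$ for every Gaussian density $q$.
\end{lemma}

\begin{proof}
With $z=(L-\mu)/\sigma$,
\[
\int gq-D_q=\log(\sigma\ell/L)+\mu/L-\gamma\{\bar\Phi(z)-\bar\Phi(\ell)\}.
\]
If $z\ge1$, then $\log(\sigma/L)=\log(1-\mu/L)-\log z\le-\mu/L-\log z$. The display is then at most $\int_z^\ell\{1/y-\gamma\phi(y)\}\,dy$. This integral is nonpositive for either ordering of $z$ and $\ell$, because $y\phi(y)$ decreases on $[1,\infty)$.

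If $z<1$ and $\ell$ is large, then $\bar\Phi(z)-\bar\Phi(\ell)\ge1/7$. By \eqref{eq:Dq}, $\log\sigma+|\mu|\le2D_q^{1/2}\le\eta D_q+1/\eta$. The display is at most $\eta D_q+1/\eta+\log\ell-\gamma/7$, which is at most $\eta D_q$ for large $\ell$.
\end{proof}

\subsection{Preliminaries for the upper bounds}

The first lemma writes the log-gamma density, up to a small error, as a location mixture of narrow Gaussians. It starts from the classical complex inversion of the Weierstrass transform \citep{hirschman1955}. For small $v>0$, put $\lambda_1=-\log(2v)$ and $y_1=\lambda_1-1/2+v$. For $y\le y_1$, define $\lambda=\lambda(y)\le\lambda_1$ and $H_v(y)$ by
\[
y=\lambda-v(e^\lambda-1),\qquad H_v(y)=H(\lambda)-v(e^\lambda-1)^2/2.
\]
Then $ve^\lambda\le1/2$, $H_v(0)=0$, and
\begin{equation}\label{eq:Hv}
H_v'(y)=e^\lambda-1,\qquad H_v''(y)=\frac{e^\lambda}{1-ve^\lambda},\qquad(\log H_v'')'(y)=(1-ve^\lambda)^{-2}.
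\end{equation}
Since $\lambda-y$ has the sign of $y$, the first identity implies $H_v\ge H$.

\begin{lemma}\label{lem:deconv}
There are $v_0,c_0>0$, depending only on $a$, with the following property. Let $0<v\le v_0$ and $s^2=v/b$, and let $f$ be the density of $\log(G_b/b)$. There are nonnegative functions $r$ and $\tilde r$ such that
\[
(r+\tilde r)*\phi_s\ge f,\qquad\int r\le1+Ce^{-c_0/s^2},\qquad\int(1+by^2)\tilde r(y)\,dy\le Ce^{-c_0/s^2}.
\]
Moreover, $r\le2f$, $r(y)=0$ for $y>y_1$, and uniformly for $y\le y_1$,
\begin{equation}\label{eq:saddle}
r(y)=c_b\{b/(2\pi)\}^{1/2}(1-ve^\lambda)^{-1/2}e^{-bH_v(y)}\{1+O(s)\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $s^2\le v_0/a$, we may take $s$ as small as needed. The function $f(x)$ is a constant multiple of the entire function $\sum_{k\ge0}(-b)^ke^{(b+k)x}/k!$. Define $r_0(y)=Ef(y+isZ)$. This multiplies the $k$th term by $e^{-s^2(b+k)^2/2}$. Thus $r_0$ is real, and termwise integration, which is absolutely convergent, gives $r_0*\phi_s=f$.

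The function $f$ is bounded on vertical strips. Moving the line of integration to any real part $\lambda$ gives
\begin{equation}\label{eq:contour}
r_0(y)=f(\lambda)e^{(\lambda-y)^2/(2s^2)}\,E\exp\big[isZ\{b+(\lambda-y)/s^2\}-be^\lambda(e^{isZ}-1)\big].
\end{equation}
For $\lambda\le\lambda_1$, the exponent inside the expectation has real part $be^\lambda(1-\cos sZ)\le Z^2/4$. If $y\le y_1$ and $\lambda=\lambda(y)$, that exponent is
\[
-be^\lambda(e^{isZ}-1-isZ)=ve^\lambda Z^2/2+O(s|Z|^3).
\]
Its exponential differs from $\exp(ve^\lambda Z^2/2)$ by at most $Cs|Z|^3e^{Z^2/4}$. The expectation is therefore $(1-ve^\lambda)^{-1/2}+O(s)$. Set $r=r_01(y\le y_1)$. This proves \eqref{eq:saddle}, and $H_v\ge H$ gives $0\le r\le2f$.

It remains to control the truncation. Put $x_0=\lambda_1-2$. If $x\le x_0$, $w=\lambda_1-x$ and $y\ge y_1$, then
\[
(\lambda_1-y)^2-(x-y)^2=w\{2(\lambda_1-y)-w\}\le-w-2w(y-y_1).
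\]
Using \eqref{eq:contour} with $\lambda=\lambda_1$, and $sf(\lambda_1)\le1$, we obtain
\begin{equation}\label{eq:left}
|f(x)-r*\phi_s(x)|\le\int_{y_1}^\infty|r_0(y)|\phi_s(x-y)\,dy\le e^{-w/(2s^2)}\le e^{-1/s^2}e^{-|x-x_0|/s}.
\end{equation}
For small $v_0$, both $H(x_0-1)$ and $H'(x_0-1)$ exceed $c/v$, where we take $c\le1$. By convexity,
\begin{equation}\label{eq:right}
f(x)\le s^{-1}e^{-c/s^2}e^{-c(x-x_0+1)/s^2}\qquad(x\ge x_0-1).
\end{equation}
Let $\tilde r(y)=3s^{-1}e^{-c/s^2}e^{-|y-x_0|/s}$. For $s\le c$, the last two displays give $f-r*\phi_s\le\tilde r/3$ everywhere, while $\tilde r*\phi_s\ge\tilde r\,Ee^{-|Z|}\ge\tilde r/3$. This proves the domination. The moment bound for $\tilde r$ holds with $c_0=c/2$, because $bx_0^2\le C/s^2$. Finally, splitting $\int r*\phi_s$ at $x_0$ and using \eqref{eq:left} and \eqref{eq:right},
\[
\int r\le1+Ce^{-1/s^2}+2\int_{x_0-1}^\infty f+2\bar\Phi(1/s)\le1+Ce^{-c_0/s^2}.\qedhere
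\]
\end{proof}

The next lemma lets us widen a Gaussian near the origin while keeping its tail. The last inequality in it ensures that this costs almost no entropy.

\begin{lemma}\label{lem:scales}
For every $\eta_1>0$ there is a finitely supported positive measure $\Pi$ on $\RR\times(0,\infty)$ such that the bounded function $\Psi(z)=\int(e^{wz-\tau z^2/2}-1)\,\Pi(dw,d\tau)$ satisfies
\[
\Psi(z)\le z^2,\qquad\int(1+z^2)\{z^2-\Psi(z)\}\phi(z)\,dz\le\eta_1,\qquad\int\tau e^{w^2/2}\,d\Pi\le\eta_1.
\]
\end{lemma}

\begin{proof}
For $\chi\ge2$, let $\Psi_0(y)=2\chi^{-2}\{\cosh(\chi y)e^{-y^2/2}-1\}$. This function is bounded, even and smooth, so Taylor's theorem gives
\[
|\Psi_0(y)/y^2-(1-\chi^{-2})1(|y|\le1)|\le C_\chi\min(y^2,y^{-2}).
\]
Put $\tau_i=4^{-i}\chi^{-2}$ for $i=1,\ldots,i_0$, and let $\Pi$ give mass $(i_0\chi^2\tau_i)^{-1}$ to each of the points $(\pm2^{-i},\tau_i)$. Then $\Psi(z)=i_0^{-1}\sum_i\tau_i^{-1}\Psi_0(\tau_i^{1/2}z)$. For $z\ne0$ we have $\sum_i\min\{\tau_iz^2,(\tau_iz^2)^{-1}\}\le3$, and hence
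\[
-3C_\chi/i_0\le\Psi(z)/z^2\le1-\chi^{-2}+3C_\chi/i_0.
\]
As $i_0\to\infty$, $\Psi(z)\to(1-\chi^{-2})z^2$ pointwise. By dominated convergence, the integral in the second assertion tends to $4\chi^{-2}$. The integral in the third is at most $3\chi^{-2}$. Choose $\chi$ large and then $i_0$ large.
\end{proof}

\subsection{An optimal mixture for one cell}

A \emph{majorant} of $f_b$ is a finite measure $\nu$ on univariate Gaussian densities such that $F=\int q\,\nu(dq)\ge f_b$. Write $|\nu|\ge1$ for its total mass, and define its error and its cost by
\[
\mathcal E(\nu)=D(f_b\dm F/|\nu|),\qquad
I_\alpha(\nu)=\frac1\alpha\log\iint\Big(\frac{|\nu|q}F\Big)^\alpha\frac{f_b\,q}F\,\nu(dq)\,dx.
\]
The measure $(f_bq/F)\,\nu(dq)\,dx$ has mass one, so $I_\alpha$ is nondecreasing in $\alpha$. Since $f_b\le F$,
\begin{equation}\label{eq:rho}
I_\alpha(\nu)\le\log|\nu|+\alpha^{-1}\log\rho,\qquad\rho=\iint q^{1+\alpha}F^{-\alpha}\,\nu(dq)\,dx.
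\end{equation}
Suppose that a part of $\nu$ has mixture $F'$ and all its variances are at least $v$. For $\alpha\le1/2$, its contribution to $\rho$ is at most
\begin{equation}\label{eq:crude}
v^{-\alpha/2}\int(F')^{1-\alpha}\le\pi^\alpha v^{-\alpha/2}\Big\{\int(1+x^2)F'(x)\,dx\Big\}^{1-\alpha},
\end{equation}
where the inequality is H\"older's.

\begin{lemma}\label{lem:cell}
For every $\eta>0$ there are $\alpha\in(0,1/2]$ and $c,T_0>0$, depending only on $a$ and $\eta$, with the following property. For $b\ge a$ and $T\ge T_0$, the density $f_b$ has a majorant whose variances are all at least $c/T$, and for which
\[
\mathcal E(\nu)\le e^{-T}/b,\qquad I_\alpha(\nu)\le(1+\eta)J(T/b).
\]
\end{lemma}

\begin{proof}
Take $\eta<1$. It suffices to obtain the factor $(1+3\eta)^3+3\eta$ in place of $1+\eta$. Write $t=T/b$, $J=J(t)$ and $\eps=b^{-1/2}$. We express $r$ and $\tilde r$ from Lemma~\ref{lem:deconv} as densities in the variable $z=y\{b/(1-v)\}^{1/2}$, keeping their names. Let $\KK$ be the Markov kernel that sends $z$ to $N\{(1-v)^{1/2}z,v\}$. Then $\KK\phi=\phi$ and $\KK(r+\tilde r)\ge f_b$.

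\emph{Step 1: small counts.} Suppose that $t\ge t_0$, where $t_0\ge1$ is large. Take $v=c_0/(3t)$, so that $c_0/s^2=3T$, and use the location mixture $F=\KK(r+\tilde r)$. Its variances are $v\ge c/T$. Since $b\le T$, we have $\mathcal E(\nu)\le\log|\nu|\le Ce^{-3T}\le e^{-T}/b$ for large $T$. The second moment of $F$ is bounded, so \eqref{eq:rho} and \eqref{eq:crude} give $I_{1/2}(\nu)\le\frac12\log t+C$. Fix $t_0$ so large that this is at most $(1+\eta)J$. By monotonicity, the same bound holds for every $\alpha\le1/2$.

From now on $t\le t_0$, so $b\ge T/t_0$. We choose $v$, $\Pi$, $\alpha$ and $T_0$ in that order. Constants $C$ may depend on $a$, $\eta$, $t_0$, $v$ and $\Pi$, but not on $\alpha$, $b$ or $T$. By \eqref{eq:Jlarge}, $\eps/J\to0$ uniformly as $T\to\infty$.

\emph{Step 2: the shape of $r$.} Fix $v\le\min(v_0,1/e)$ so small that $c_0/v\ge t_0+1$, that $y_1>2u(t_0)$, and that $(1-ve^\lambda)^{-2}\le1+\eta$ for $y\le2u(t_0)$. Then $e^{-c_0/s^2}\le e^{-T-b}$. Define $k$ by
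\[
1+2k(y)=\frac{2(1-v)H_v(y)}{y^2}=\int_0^12(1-w)(1-v)H_v''(wy)\,dw,
\]
so that $bH_v(y)=z^2\{1/2+k(y)\}$. By \eqref{eq:Hv}, $k$ is increasing, $k(y)=O(|y|)$ near zero, and $e^y\le(1-v)H_v''(y)\le e^{(1+\eta)y}$ on $[0,2u(t_0)]$.

Let $y_T=(1+\eta)u(t)$, let $z_T$ be the corresponding value of $z$, and put $\kappa=(1+\eta)k(y_T)$. Then $z_T\ge1$ for large $T$, and $\frac12\log\{1+2k(y_T)\}$ lies between $\Lambda(y_T)$ and $\Lambda\{(1+\eta)y_T\}$. Consequently
\begin{equation}\label{eq:kappa}
\tfrac12\log(1+2\kappa)\le(1+3\eta)^3J,\qquad J\le\kappa\le C_0J,
\end{equation}
where $C_0$ depends only on $t_0$. The derivative of $\log(1-ve^\lambda)$ with respect to $y$ is bounded, so \eqref{eq:saddle} becomes
\begin{equation}\label{eq:rz}
r(z)=\phi(z)\exp[-z^2k(y)+O\{\eps(1+|z|)\}]\qquad(y\le y_1).
\end{equation}
From this and \eqref{eq:fb},
\begin{equation}\label{eq:central}
|\log(r/\phi)(z)|+|\log(f_b/\phi)(z)|\le C\eps(1+|z|^3)\qquad(|z|\le\eps^{-1/3}).
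\end{equation}

\emph{Step 3: the majorant.} Take $\Pi$ and $\Psi$ from Lemma~\ref{lem:scales}, with $\eta_1=\eta/[C_0\{1+\log(1/v)\}]$. For a constant $C_1>0$, set
\[
r_1(z)=\phi(z)\exp[-C_1\eps-\kappa\{z^2-\Psi(z)\}].
\]
Then
\begin{equation}\label{eq:deficit}
0\le\phi-r_1\le\phi\{C_1\eps+\kappa(z^2-\Psi)\}.
\end{equation}
We claim that $r_1\le r$ on $(-\infty,z_T]$ if $C_1$ and $T$ are large. Since $\Psi$ is bounded, there is $z_0\ge1$ such that $\Psi(z)\le\eta z^2/\{2(1+\eta)\}$ for $|z|\ge z_0$. On $|z|\le z_0$ the claim follows from \eqref{eq:central} by the choice of $C_1$. Elsewhere in $(-\infty,z_T]$ we have $k(y)\le\kappa/(1+\eta)$, and so
\[
\kappa\{z^2-\Psi(z)\}-z^2k(y)\ge\eta\kappa z^2/\{2(1+\eta)\}.
\]
This exceeds the remainder in \eqref{eq:rz}, because $\eps/\kappa\to0$. The claim follows.

Let $(\bar w,\bar\tau)$ be the sum of the points of a Poisson process with intensity $\kappa\Pi$. Then $e^{\kappa\Psi(z)}=E\exp(\bar wz-\bar\tau z^2/2)$. Thus $r_1$ is a mixture, of total weight at most one, of Gaussian densities $q^\circ$ with precisions $1+2\kappa+\bar\tau$. Let $\nu_1$ give the same weights to the Gaussian densities $\KK q^\circ$. Differentiating the Laplace transform of $(\bar w,\bar\tau)$ and using $r_1\le\phi$ gives
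\begin{equation}\label{eq:tau}
\int\bar\tau\,d\nu_1=\kappa\int r_1(z)\int\tau e^{wz-\tau z^2/2}\,d\Pi\,dz\le\kappa\int\tau e^{w^2/2}\,d\Pi\le\eta_1\kappa.
\end{equation}
Let $\nu_2$ and $\nu_3$ mix the distributions $N\{(1-v)^{1/2}z,v\}$ with the respective weight functions
\[
(r-r_1)_+1(|z|\le\eps^{-1/3}),\qquad(r-r_1)_+1(|z|>\eps^{-1/3})+\tilde r.
\]
Put $\nu=\nu_1+\nu_2+\nu_3$ and $r_2=(r_1-r)_+$. All variances lie in $[v,1]$, and $F=\KK(r+\tilde r+r_2)\ge f_b+\KK r_2$. Hence $\nu$ is a majorant.

\emph{Step 4: the error.} The function $r_2$ vanishes for $z\le z_T$. For $z>z_T$ it satisfies $r_2\le C\eps z^3r_1$. This is immediate when $z>\eps^{-1/3}$, and otherwise follows from $r_2\le r_1(1-r/\phi)_+$ and \eqref{eq:central}. In particular, $|\nu|\le1+C\eps$. Also $r_1(z)\le Ce^{-(1/2+\kappa)z^2}$, and
\[
(1/2+\kappa)z_T^2\ge bH_v(y_T)\ge bH(y_T)\ge(1+\eta)T.
\]
Therefore $\int_{z_T}^\infty z^6r_1\le Ce^{-(1+\eta/2)T}$. Using $\log|\nu|\le|\nu|-1$ and $w-\log(1+w)\le\min(w,w^2)$ for $w\ge0$, we obtain
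\begin{align*}
\mathcal E(\nu)&\le Ce^{-T-b}+\int\{\KK r_2-f_b\log(1+\KK r_2/f_b)\}\\
&\le Ce^{-T-b}+C\int(\KK r_2)^2/\phi+\eps\int|x|^3\KK r_2.
\end{align*}
Here the integral was split at $|x|=\eps^{-1/3}$, and \eqref{eq:central} was used on the central part. Since $\KK\phi=\phi$, the Cauchy--Schwarz inequality gives $\int(\KK r_2)^2/\phi\le\int r_2^2/\phi$. Also $\int|x|^3\KK r_2\le C\int z^3r_2$. The last two terms in the display are thus at most $C\eps^2\int_{z_T}^\infty z^6r_1$. It follows that $\mathcal E(\nu)\le e^{-T}/b$ for large $T$.

\emph{Step 5: the divergence of the components.} By data processing, \eqref{eq:deficit} and \eqref{eq:tau},
\begin{align*}
\int D_q\,d\nu_1\le\int D_{q^\circ}\,d\nu_1
&=\frac12\int(1-z^2)(\phi-r_1)+\frac12\int\log(1+2\kappa+\bar\tau)\,d\nu_1\\
&\le\tfrac12\log(1+2\kappa)+\eta_1\kappa+C\eps.
\end{align*}
By \eqref{eq:central} and \eqref{eq:deficit}, the weight function of $\nu_2$ is at most $\phi\{\kappa(z^2-\Psi)+C\eps(1+|z|^3)\}$. Its component at $z$ has $D_q\le\{z^2+\log(1/v)\}/2$. Thus $\int D_q\,d\nu_2\le\eta_1\kappa\log(1/v)+C\eps$. With \eqref{eq:kappa} and the choice of $\eta_1$, this gives
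\begin{equation}\label{eq:mean}
\int D_q\,d(\nu_1+\nu_2)\le\{(1+3\eta)^3+\eta\}J+C\eps.
\end{equation}
We also have
\begin{equation}\label{eq:expmom}
\int(e^{D_q/2}-1)\,d(\nu_1+\nu_2)\le CJ.
\end{equation}
For $\nu_2$ this holds because the weight function is at most $C\kappa(1+|z|^3)\phi$ and $e^{D_q/2}\le Ce^{z^2/4}$. The component of $\nu_1$ with no Poisson points has $D_q\le\kappa$. Its other components, before $\KK$ is applied, mix to $r_1[1-\exp\{-\kappa(\Psi+|\Pi|)\}]\le C\kappa\phi$. For each of them, Jensen's inequality gives $e^{D_q/2}\le C\int e^{z^2/4}q^\circ$. This proves \eqref{eq:expmom}.

\emph{Step 6: the cost.} Let $\alpha'=\alpha(1+\alpha)\le1/2$. The eighth moment of $r$ is bounded, so the mixture $F'$ of $\nu_3$ satisfies $\int(1+x^2)F'\le C\eps^2$. By \eqref{eq:crude}, $\nu_3$ contributes at most $C\eps$ to $\rho$. For $\nu_1+\nu_2$ we may replace $F^{-\alpha}$ by $\phi^{-\alpha}$ at an additive cost of at most
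\[
C\int F(F^{-\alpha}-\phi^{-\alpha})_+\le C\int\phi^{1/2}(1-f_b/\phi)_+\le C\eps.
\]
The last step uses $(1-f_b/\phi)_+\le C\eps(1+|x|^3)$, which holds for all $x$ by \eqref{eq:central}.

If $q$ has mean $\mu$ and variance $1-w\le1$, direct integration gives
\[
\log\int q^{1+\alpha}\phi^{-\alpha}=\frac{\alpha'\mu^2}{2(1+\alpha w)}-\frac\alpha2\log(1-w)-\frac12\log(1+\alpha w)\le\alpha'D_q,
\]
because $\log(1+\alpha w)\ge\alpha w-\alpha^2w^2/2$ and $-w-\log(1-w)\ge w^2/2$. Comparing power series shows that $e^{\alpha'D_q}\le1+\alpha'D_q+4(\alpha')^2(e^{D_q/2}-1)$. Now \eqref{eq:rho}, \eqref{eq:mean}, \eqref{eq:expmom} and $|\nu|\le1+C\eps$ yield
\[
I_\alpha(\nu)\le\{(1+3\eta)^3+\eta+C\alpha\}J+C\eps/\alpha.
\]
Choose $\alpha$ so that $C\alpha\le\eta$, and then $T_0$ so that $C\eps/\alpha\le\eta J$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

Write $R=R(T)$.

(i) Let $\ell=(2T)^{1/2}$, $u_j=u(T/\beta_j)$ and $L_j=\beta_j^{1/2}(u_j+1/\beta_j)$. By \eqref{eq:psi} and \eqref{eq:tail}, $\pr(X_j>L_j)\le\bar\Phi(\ell)$. Since $u_j\ge2J(T/\beta_j)$, \eqref{eq:Jlarge} shows that for large $T$ we have $L_j\ge1$, $\sum_j\delta(\beta_j)\le\eta R$, and
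\[
\log(\ell/L_j)=J(T/\beta_j)-\log\{1+1/(\beta_ju_j)\}\ge(1-\eta)J(T/\beta_j).
\]
Let $g_j$ be the function of Lemma~\ref{lem:test} with $L=L_j$. Here $\gamma=(\pi/T)^{1/2}e^T$ and $\gamma\bar\Phi(\ell)\le1$. Since $X_j$ is standardized,
\[
Eg_j(X_j)\ge(1-\eta)J(T/\beta_j),\qquad Eg_j(X_j)^2\le Ce^T,\qquad g_j\ge-1-\gamma.
\]
Take $\alpha=c_1Re^{-T}/n$ with $c_1\le1$. Since $R/n\le J(T/a)=O(\log T)$, we have $\alpha(1+\gamma)\le1/2$ for large $T$. By Lemmas~\ref{lem:adm} and~\ref{lem:test}, the functions $\omega_j=\phi^\alpha\{1+\alpha g_j/(1+\eta)\}$ are $\alpha$-admissible.

For $w\ge-1/2$ we have $\log(1+w)\ge w-w^2$ and $|\log(1+w)|\le2|w|$. The variable $Y$ of Lemma~\ref{lem:tensor} therefore satisfies $\var(Y)\le C\alpha^2ne^T=Cc_1^2\xi$ and
\[
EY\ge\alpha\{(1-2\eta)R-C\alpha ne^T-\eta R-\log K\}\ge(2\eta-Cc_1)c_1\xi.
\]
Choose $c_1$ with $Cc_1\le\eta$ and apply that lemma.

(ii) Constants may now depend on $\eta$. By affine invariance we may replace $P$ by the density $f(x)=\prod_jf_{\beta_j}(x_j)$. Let $\nu_j$ be the majorants from Lemma~\ref{lem:cell}, with mixtures $F_j$, and put $\hat f(x)=\prod_jF_j(x_j)/|\nu_j|$. Draw independent product Gaussian densities $Q_1,\ldots,Q_{K-1}$, with independent factors distributed as $\nu_j/|\nu_j|$. Set
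\[
W(x)=\frac1{K-1}\sum_k\frac{Q_k(x)}{\hat f(x)},
\]
which has mean one for each $x$.

The inequality of \citet{vonbahr1965} states that $E|\sum_kY_k|^{1+\alpha}\le2\sum_kE|Y_k|^{1+\alpha}$ for independent centered variables and $0\le\alpha\le1$. Apply it for each $x$ and integrate against $f$. If $X\sim f$ is independent of the $Q_k$, then
\[
E|W(X)-1|^{1+\alpha}\le4(K-1)^{-\alpha}\exp\Big\{\alpha\sum_jI_\alpha(\nu_j)\Big\}\le4w^5,\qquad w:=e^{-\alpha\eta R/5}.
\]
If $w>1/2$, the assertion follows from $\bar\Delta_K\le\bar\Delta_1\le Cn$. Otherwise consider the $K$-mixture
\[
M(x)=(1-w)W(x)\hat f(x)+w\prod_j\phi(x_j).
\]
Where $W\ge1-w$, we have $\log(\hat f/M)\le4w$. The complementary event has probability at most $4w^3$. On it, the lower bound on the variances gives
\[
\log(\hat f/M)(X)\le\log(1/w)+Cn\log T+\|X\|^2/2.
\]
Since $E\|X\|^4\le Cn^2$, the Cauchy--Schwarz inequality yields
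\[
E\,D(f\dm M)\le\sum_j\mathcal E(\nu_j)+4w+Cw^{3/2}\{\log(1/w)+n\log T\}\le e^{-T}V+Cwn\log T.
\]
Some realization of $M$ satisfies this bound. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}}

Recall that $\Delta_1\asymp V\asymp A^2/n\asymp n/m$ and $\iota\le C/m$. The assumption on $B$ gives $A/\log n\to\infty$ and $\Delta_1\ge c/n$. By \eqref{eq:Jlarge}, $R(T)/A\to\infty$. Fix $0<\eta<1/10$, on which constants may depend.

Suppose that $\log K\le(1-8\eta)R(T)$. By \eqref{eq:Jreg}, Proposition~\ref{prop:finite}(i) applies at $(1-\eta)T$, with $\xi\ge ce^{\eta T}e^{-T}\Delta_1$. Since $e^T=O(n)$, we have $\iota=O(e^{-T}\Delta_1)$. Proposition~\ref{prop:lift} now gives $\Delta_K/(e^{-T}\Delta_1)\to\infty$.

Suppose instead that $\log K\ge(1+8\eta)R(T)$. For large $d$, Proposition~\ref{prop:finite}(ii) applies at $(1+\eta)T$. Its second term is smaller than every fixed power of $1/n$, and its first term is $O(e^{-\eta T}e^{-T}\Delta_1)$. Hence $\Delta_K/(e^{-T}\Delta_1)\to0$. Since $\eta$ is arbitrary, $\log K(T)\sim R(T)$.

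For the last assertion of the theorem, suppose first that $\Delta_K/\Delta_1\to0$. Then $K\ge K(T)$ for some slowly diverging $T$, so $(\log K)/A\to\infty$. Conversely, if $(\log K)/A\to\infty$, choose $T$ diverging so slowly that $R(T)\le AT^{1/2}=o(\log K)$. Then $K\ge K(T)$ eventually.

For the corollary, take $T=\log(d^2/B)$. Then $T\to\infty$, $T\le\log d+O(1)$ and $e^{-T}\Delta_1\asymp1$. Part (i) follows from the upper bound just proved. In the setting of part (ii) we have $\xi\to\infty$, so $\ov(P,\bar M)\to0$ uniformly over $K$-mixtures. As $\iota$ is bounded, Proposition~\ref{prop:lift}, with $y$ diverging slowly, proves (ii).

To obtain \eqref{eq:regimes}, suppose first that $m/\log d\to\infty$ and fix $\vartheta>0$. Cells with $\beta_j\le\vartheta m$ contribute at most $(\vartheta m)^{1/2}V\le C\vartheta^{1/2}A$ to $A$, and at most $T^{1/2}$ times this to $R^*$. On the other cells, $J(T/\beta_j)\sim\{T/(18\beta_j)\}^{1/2}$ uniformly. Letting $\vartheta\to0$ proves the first formula. If $m$ is bounded, then $T\sim\log d$, and Markov's inequality gives
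\[
(1-\vartheta)nJ(\vartheta T/m)\le R^*\le nJ(T/a).
\]
The second formula follows from $J(t)\sim\frac12\log t$. \qed

\subsection{Proof of Theorem~\ref{thm:plateau}}

The hypothesis implies \eqref{eq:cond}. By Proposition~\ref{prop:lift}, it suffices to treat $\bar\Delta_K/\bar\Delta_1$. Suppose that $\log K=o(nm^{-1/2})$. Passing to subsequences, we may assume that $m\to\infty$ or that $m$ is bounded.

Let $m\to\infty$. Put $\eps_j=\beta_j^{-1/2}$ and $h(x)=(3x-x^3)/6$, so that $\|h\|^2=1/6$ in $L^2(\phi)$. Expanding \eqref{eq:fb}, $\psi$ and $\psi'$ gives $p_{\beta_j}=\phi\{1+\eps_jh+O(\eps_j^2)\}$ uniformly on compact sets. Given $\eta>0$, choose a bounded, compactly supported $g$ that is orthogonal to $1$, $x$ and $x^2$ and satisfies $\|g-h\|^2\le\eta$. To construct it, restrict $h$ to a large symmetric interval and subtract a multiple of $x$ on that interval.

As a function of $(\mu,\sigma)$, the integral $\int gq$ is bounded and smooth, and it vanishes together with its gradient at $(0,1)$. By \eqref{eq:Dq}, $\int gq\le C_gD_q$ for a constant $C_g>0$. Lemma~\ref{lem:adm} shows that, for large $d$, $\phi^\alpha(1+\eps_jg)$ is $\alpha$-admissible with $\alpha=C_g(am)^{-1/2}$. Moreover,
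\[
E\log\{1+\eps_jg(X_j)\}=\tfrac12\eps_j^2(\|h\|^2-\|g-h\|^2)+O(\eps_j^3).
\]
Lemma~\ref{lem:tensor} gives
\[
\bar\Delta_K\ge\{1/12-\eta/2-o(1)\}V-\alpha\bar\Delta_1-\alpha\log K.
\]
The last two terms are $o(V)$, and $\bar\Delta_1\sim V/12$. Letting $\eta\to0$ proves the claim in this case.

Let $m$ be bounded, and put $h_0=\frac12\log(2\pi e)$. We claim that, for all Gaussian densities $q$ and $0<\lambda\le1/2$,
\begin{equation}\label{eq:power}
\log Eq(X_j)^\lambda\le-\lambda h_0+C\lambda^2.
\end{equation}
Since $p_b(x)\le Ce^{-c|x|}$, we have $Eq(X_j)^{1/2}\le e^{-h_0/2}$ when $(\mu,\log\sigma)$ lies outside a compact set depending only on $a$. There \eqref{eq:power} follows from Jensen's inequality. On that compact set, $\log q(X_j)$ is bounded above, has bounded second moment and has mean at most $-h_0$. There \eqref{eq:power} follows from Taylor's theorem. Thus $p_{\beta_j}\exp(\lambda h_0-C\lambda^2)$ is $(1-\lambda)$-admissible, and Lemma~\ref{lem:tensor} gives
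\[
\bar\Delta_K\ge\bar\Delta_1-Cn\lambda-\lambda^{-1}\log K.
\]
Since $\bar\Delta_1\asymp n$ and $\log K=o(n)$, letting $\lambda\to0$ slowly proves the claim.

For the converse, suppose that $\log K\ge c_2nm^{-1/2}$ along a subsequence, for some $c_2>0$. Fix $T$ so large that Proposition~\ref{prop:finite} applies with $\eta=1/20$, and that $e^{-T}/b\le\delta(b)/2$ and $b^{1/2}J(T/b)\ge1$ for all $b\ge a$. At least half of the cells have $\beta_j\le2m$. Choose a set $S$ of $\lfloor c_3n\rfloor$ such cells. If $c_3>0$ is small enough, then
\[
R_S:=\sum_{j\in S}J(T/\beta_j)\le c_3n\{T/(am)\}^{1/2}\le\tfrac12\log K,
\]
while the assumption on $B$ gives $R_S/\log n\to\infty$. Apply Proposition~\ref{prop:finite}(ii) to the cells in $S$, and use independent standard normal distributions for the others. The resulting $K$-mixture shows that
\[
\bar\Delta_K\le\bar\Delta_1-\frac12\sum_{j\in S}\delta(\beta_j)+o(n/m).
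\]
The sum is of order $n/m\asymp\bar\Delta_1$, so $\bar\Delta_K/\bar\Delta_1$ does not tend to one. \qed

\end{document}
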